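\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmin}{argmin}

\title{Stochastic Parallel Block Coordinate Descent for Saddle Point Problems:
A Correction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $O(1/T)$ bound stated by Zhu and Storkey for SP-BCD, a primal-dual
method that updates $K$ out of $J$ primal blocks per iteration. The bound cannot
be proved as stated, because it is \emph{false for every $K<J$}. The expected gap
can even be unbounded on a $2\times2$ quadratic problem. One change repairs it:
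replace the random dual proximal parameter by $(1+K/J)^2$ times its largest
possible value. The updates, the assumptions on the problem and the formula for
the bound all stay the same. Our proof is short and self-contained. It also gives
the original statement, unchanged, when $K=J$.
\end{abstract}

\section{Introduction}

Linearly constrained estimation and regularized risk minimization both lead to
\textbf{separable convex-concave saddle point (Sep-CCSP)} problems,
\begin{equation}
\min_{x\in\R^n}\max_{y\in\R^m}
\Big\{L(x,y)=f(x)+\ip{y}{Ax}-g^*(y)\Big\},
\qquad f(x)=\sum_{j=1}^J f_j(x_j).
\label{eq:problem}
\end{equation}
Here $x_1,\dots,x_J$ are blocks of coordinates, and the functions $f_j$ and $g^*$
are proper, closed and convex. We take $A$ to have no zero row or column, so that
the fixed proximal parameters used below are positive.

Zhu and Storkey~\cite{zs} introduced stochastic parallel block coordinate descent
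(SP-BCD) for this problem. Their main theorem bounds the expected gap of the
averaged iterates by $M(0)/T$, with an explicit constant $M(0)$ and without strong
convexity or smoothness. Our aim is a simple proof of this result, but the
statement has to be corrected first. We show that it fails for two independent
reasons: the dual stepsize depends on the current sample, and the dual update uses
a cache of old extrapolations whose noise is not accounted for. We then prove the
same inequality with a fixed dual stepsize. Thus, for $K<J$, we prove a corrected
theorem and disprove the printed one.

Rates of order $1/T$ are known for several related randomized methods, including
those of Dang and Lan~\cite{dl} and of Gao, Xu and Zhang~\cite{gxz}. The closest
result, and the one with the simplest proof we know, is that of Chambolle,
Ehrhardt, Richt\'arik and Sch\"onlieb~\cite[Theorem~4.3]{cers} for the stochastic
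primal-dual hybrid gradient method (SPDHG). Later work treats stronger gap
criteria~\cite{afc}, stepsizes adapted to past iterates~\cite{cdest}, and sampling
of both variables~\cite{xl}. We do not pursue these extensions. None of these
methods has the cache of SP-BCD, so their theorems do not apply to it. Our
argument (i) handles the iterations with and without the cache together, and
(ii) uses a potential that depends only on the current point, whereas those
of~\cite{cers,afc,xl} also carry the previous iterate. The rate without the cache
is known. To our knowledge, the counterexamples and the corrected bound for SP-BCD
are new.

\section{Primal-dual Framework and the Claimed Bound}

For a positive vector $h$, let $\|z\|_h^2=\sum_i h_i z_i^2$, and let $1/h$ be the
entrywise reciprocal. For a set $S$ of blocks, $z_S$ denotes $z$ with all blocks
outside $S$ set to zero, and $I(S)$ is the set of coordinates in the blocks of
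$S$. Throughout, $\theta=K/J$.

SP-BCD is a randomized form of the method of Chambolle and Pock~\cite{cp11}. It
starts from $x^0$, $y^0$ and $\bar x^0=x^0$. At iteration $t=0,1,\dots$ it draws a
uniformly random set $S_t$ of $K$ blocks, independently of the past, and sets
\begin{align}
\hat x^t&=\argmin_x\; f(x)+\ip{y^t}{Ax}+\tfrac12\|x-x^t\|_h^2,
\label{eq:primal}\\
x^{t+1}&=x^t+d^t_{S_t},\qquad\text{where } d^t=\hat x^t-x^t,
\label{eq:sample}\\
\bar x^{t+1}_j&=
\begin{cases}
x^{t+1}_j+\theta d^t_j & \text{if } j\in S_t,\\
\bar x^t_j & \text{otherwise},
\end{cases}
\label{eq:cache}\\
w^t&=\bar x^t+\theta^{-1}(\bar x^{t+1}-\bar x^t),
\label{eq:w}\\
y^{t+1}&=\argmin_y\; g^*(y)-\ip{y}{Aw^t}+\tfrac12\|y-y^t\|_{\sigma^t}^2.
\label{eq:dual}
\end{align}
Problem~\eqref{eq:primal} separates over blocks, and only those in $S_t$ need to
be computed. The vector called $\bar r^t$ in~\cite{zs} is $A\bar x^t$. The
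proximal parameters of~\cite{zs} are
\begin{equation}
h_i=\sum_{k=1}^m|A_{ki}|,\qquad
\sigma_k^t=\frac1\theta\sum_{i\in I(S_t)}|A_{ki}|.
\label{eq:params}
\end{equation}

Fix a saddle point $(x^\star,y^\star)$, and define
\[
\G_T=L\Big(\frac1T\sum_{t=1}^T x^t,\;y^\star\Big)
    -L\Big(x^\star,\;\frac1T\sum_{t=1}^T y^t\Big).
\]
Theorem~1 of~\cite{zs} asserts that, with the parameters~\eqref{eq:params},
\begin{equation}
\E\,\G_T\le \frac{M(0)}{T},
\label{eq:bound}
\end{equation}
where
\begin{align}
M(0)={}&\frac1{2\theta}\|x^0-x^\star\|_h^2+\frac12\|y^0-y^\star\|_{\sigma^0}^2
-\ip{y^0-y^\star}{A(x^0-x^\star)}\nonumber\\
&+\Big(\frac1\theta-1\Big)
\big(f(x^0)-f(x^\star)+\ip{y^\star}{A(x^0-x^\star)}\big).
\label{eq:M0}
\end{align}
Here and below, terms with the factor $1/\theta-1$ are omitted when $\theta=1$.

\section{SP-BCD with a Fixed Dual Stepsize}

We keep $h$ as in~\eqref{eq:params}, and base the dual parameter on the largest
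value that $\sigma_k^t$ can take,
\begin{equation}
\rho_k=\frac1\theta\max_{|S|=K}\sum_{i\in I(S)}|A_{ki}|,\qquad k=1,\dots,m.
\label{eq:rho}
\end{equation}
This is computed once, from the $K$ largest block sums in each row. It requires no
operator norm and no tuning.

We also consider the \emph{cache-free} iteration, in which
\eqref{eq:cache}--\eqref{eq:w} are replaced by
\begin{equation}
w^t=x^{t+1}+\theta^{-1}(x^{t+1}-x^t).
\label{eq:free}
\end{equation}
This is the SPDHG iteration of~\cite{cers}, with the roles of the primal and dual
variables exchanged.

\subsection*{Convergence Analysis}

\begin{theorem}
\label{th:main}
Let $1\le K\le J$, let $h$ be as in~\eqref{eq:params}, and let $\sigma^t=\sigma$
be the same deterministic vector for all $t$. Consider either
\begin{enumerate}
\item[(a)] SP-BCD, that is \eqref{eq:primal}--\eqref{eq:dual}, with
$\sigma\ge(1+\theta)^2\rho$ entrywise, or
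\item[(b)] the cache-free iteration, with $\sigma\ge\rho$ entrywise.
\end{enumerate}
Then $\E\,\G_T\le M(0)/T$ for every starting point, every saddle point and every
$T\ge1$, where $M(0)$ is given by~\eqref{eq:M0} with $\sigma^0=\sigma$.
\end{theorem}

The complete proof is in the Appendix. It moves the saddle point to the origin and
adds the two proximal inequalities. The extrapolation $w^t-x^{t+1}$ is an unbiased
estimate of the full step $d^t$, so the coupling terms cancel in expectation and
only a second moment is left to bound.

\emph{Remark 1.} If $K=J$, then \eqref{eq:w} and \eqref{eq:free} coincide, and
\eqref{eq:params} gives $\sigma^t=\rho$. Part (b) is then exactly the theorem
of~\cite{zs}, which in this case is the known deterministic bound~\cite{cp16}. By
Proposition~\ref{pr:one} below, there is no other $K$ for which the original
statement holds.

\emph{Remark 2.} Several ingredients of the proof come from earlier work. The
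potential is that of~\cite{zs}, with $\sigma$ fixed. Comparing a sampled update
with the full one is standard~\cite{zx,zs,cers}. Centering at the saddle point
amounts to using the Bregman distances of~\cite{cers}. The row-wise
Cauchy--Schwarz estimate is that of Pock and Chambolle~\cite{pc}, and its averaged
form~\eqref{eq:moment} is a stepsize condition of the kind used in~\cite{cers}.
The recursion for the cache follows the pattern of the analysis of
SAGA~\cite{saga}.

\section{Counterexamples}

The three examples in this section explain the differences between
Theorem~\ref{th:main} and the original statement. In each of them the blocks are
single coordinates, the saddle point is $(0,0)$, and all proximal parameters are
strictly positive.

\subsection{A Stepsize That Depends on the Sample}

\begin{proposition}
\label{pr:one}
For every $1\le K<J$ there is a problem on which SP-BCD with the
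parameters~\eqref{eq:params} violates~\eqref{eq:bound} at $T=1$.
\end{proposition}

\begin{proof}
For $\delta>0$ take
\[
A=(1,\delta,\dots,\delta)\in\R^{1\times J},\quad f=0,\quad
g^*(y)=\tfrac12J\delta y^2,\quad x^0=(1,0,\dots,0),\quad y^0=0.
\]
Then $M(0)=1/(2\theta)$, whatever the value of $\sigma^0$. Since $d^0=0$, we have
$w^0=x^0$ and $Aw^0=1$. With probability $1-\theta$ the first block is not drawn.
In that case $\sigma^0=J\delta$, so $y^1=1/(2J\delta)$. As $\G_1=g^*(y^1)\ge0$,
\[
\E\,\G_1\ge\frac{1-\theta}{8J\delta},
\]
which exceeds $M(0)$ when $\delta<\theta(1-\theta)/(4J)$.
\end{proof}

For instance, $J=2$, $K=1$ and $\delta=1/64$ give $\E\,\G_1\ge2$ and $M(0)=1$.
The example applies equally to the cache-free iteration. With a smaller $\delta$,
it also applies after $\sigma^t$ is multiplied by any factor depending only on $K$
and $J$.

The step that fails in~\cite{zs} is the claim $M(T)\ge0$. It is deduced from a
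matrix inequality for the sampled columns of $A$, but $M(T)$ involves all columns.
For $T>1$ there is the further difficulty that squared norms with different
weights $\sigma^t$ do not telescope.

\subsection{Noise from the Cache}

Even when the rule~\eqref{eq:params} happens to give a constant $\sigma^t=\rho$,
no choice of constant in place of $M(0)$ rescues the bound. In particular, the
factor $(1+\theta)^2$ in Theorem~\ref{th:main}(a) cannot be replaced by $1$.

\begin{proposition}
\label{pr:two}
Let $J=2$, $K=1$, and
\[
A=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad
f(x)=\varepsilon(x_1^2+x_2^2),\quad g^*=0,\quad x^0=0,\quad y^0=(1,1).
\]
For all sufficiently small $\varepsilon>0$, the expected gap $\E\,\G_T$ of SP-BCD
with the parameters~\eqref{eq:params} is not bounded by any polynomial in $T$.
\end{proposition}

\begin{proof}
Here $h=\sigma^t=\rho=(2,2)$. Put $a=x_1$, $b=\bar x_1$ and $\eta=(y_1+y_2)/2$,
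and mark the next iterate by $+$. If block 1 is drawn, then
\[
a^+=\frac{a-\eta}{1+\varepsilon},\qquad b^+=\frac{3a^+-a}{2}.
\]
Otherwise $a^+=a$ and $b^+=b$. In both cases $\eta^+=\eta+b^+-b/2$. Consider the
quadratic form
\[
Q=4s^2+b^2-a^2,\qquad\text{where } s=\eta+b-a.
\]
When $\varepsilon=0$, we have $s^+=b/2-s$ if block 1 is drawn, and $s^+=b/2+s$ if
it is not. Averaging over the draw gives
\begin{align*}
\E[Q^+\mid a,b,\eta]-Q
&=b^2+\tfrac12\big[(a-\tfrac32\eta)^2-(a-\eta)^2-b^2+a^2\big]\\
&=\tfrac12\big[b^2+\eta^2+(a-\tfrac12\eta)^2\big].
\end{align*}
This form is positive definite in $(a,b,\eta)$. The left side is a quadratic form
whose coefficients are continuous in $\varepsilon$, so it stays positive definite
for small $\varepsilon>0$. It is then at least $\kappa Q$ for some $\kappa>0$.
Since $Q_0=4$, we obtain $\E\,Q_t\ge4(1+\kappa)^t$.

Suppose that $\E\,\G_T$ were polynomially bounded. Because
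$\G_T\ge\varepsilon T^{-2}(a_1+\dots+a_T)^2$, taking differences of consecutive
sums shows that $\E\,a_t^2$ would be polynomially bounded. The updates give
\[
b_t^2\le4\sum_{r\le t}a_r^2,\qquad
\E(a_t-\eta_t)^2\le2(1+\varepsilon)^2\,\E\,a_{t+1}^2.
\]
Hence $\E\,b_t^2$, $\E\,\eta_t^2$ and $\E\,Q_t$ would be polynomially bounded as
well, a contradiction.
\end{proof}

The step that fails in~\cite{zs} is now the replacement of~\eqref{eq:w}
by~\eqref{eq:free} inside the dual inequality. The two vectors have the same
conditional mean, but they are paired there with $y^{t+1}$, which depends on the
same sample $S_t$.

\subsection{The Size of the Constant}

One might hope to run the method with a fixed $\sigma$, yet evaluate $M(0)$ at the
mean of the original $\sigma^0$. This is not possible. Take
\[
K=1,\quad J\ge2,\quad A=I_J,\quad f(x)=\|x\|_1,\quad g^*=0,\quad x^0=0,\quad
y^0=(2,0,\dots,0),
\]
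with any fixed $\sigma>0$ and either form of extrapolation. Until block 1 is
drawn, $x_1=0$ and $y_1=2$. Its first draw sets $x_1=-1$, and $x_1$ keeps this
value until its second draw.

Let $T=J$. For each $t\in\{0,\dots,J-1\}$, the probability that block 1 is drawn
at time $t$ and at no other of these times is
$J^{-1}(1-1/J)^{J-1}\ge1/(\mathrm{e}J)$. On this event $\G_T=(J-t)/J$. Summing
over $t$,
\[
T\,\E\,\G_T\ge \frac{J}{2\mathrm{e}}.
\]
The original $\sigma^0$ has mean $(1,\dots,1)$, which would give $M(0)=2$. This is
too small once $J\ge11$. With the smallest $\sigma$ allowed in
Theorem~\ref{th:main}, we have $M(0)=2(1+\theta)^2J$ in case (a) and $M(0)=2J$ in
case (b). On this example the corrected bound is therefore sharp up to an absolute
constant.

\section{Conclusion and Future Work}

The convergence theorem of~\cite{zs} holds as stated exactly when $K=J$. For
$K<J$, the same inequality holds once the dual parameter is fixed at
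$(1+K/J)^2\rho$, or at $\rho$ if the cache is removed. We have not determined the
smallest admissible factor in front of $\rho$ when the cache is kept. Also,
Proposition~\ref{pr:two} concerns the expected gap, and leaves open the almost
sure behaviour of the original method.

\section*{Appendix: Proof of Theorem~\ref{th:main}}

We may assume $M(0)<\infty$. Let $\E_t$ denote expectation over $S_t$ given the
past. Put $c=1+\theta$ in case (a) and $c=1$ in case (b), so that
$\sigma\ge c^2\rho$.

\paragraph{Centering.}
Subtract $(x^\star,y^\star)$ from the iterates, and replace $f$ and $g^*$ by
\[
f(x^\star+x)-f(x^\star)+\ip{y^\star}{Ax}
\qquad\text{and}\qquad
g^*(y^\star+y)-g^*(y^\star)-\ip{y}{Ax^\star}.
\]
This preserves separability, the updates, $\G_T$ and $M(0)$. So we may assume that
the saddle point is the origin, and that $f$ and $g^*$ are nonnegative and vanish
there. The gap at $(x,y)$ is now $f(x)+g^*(y)$. With
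$\Phi(x)=f(x)+\frac12\|x\|_h^2$, the constant $M(0)$ is the initial value of
\[
M(t)=\Big(\frac1\theta-1\Big)\Phi(x^t)
+\tfrac12\|x^t\|_h^2+\tfrac12\|y^t\|_\sigma^2-\ip{y^t}{Ax^t}.
\]

\paragraph{The stepsizes.}
For $|S|=K$, Cauchy--Schwarz gives
$(Az_S)_k^2\le\theta\rho_k\sum_{i\in I(S)}|A_{ki}|z_i^2$. Divide by
$\theta^2\sigma_k$, sum over $k$ and average over $S$. For any $z$ determined by
the past, this yields
\begin{equation}
\E_t\|Az_{S_t}/\theta\|_{1/\sigma}^2\le c^{-2}\|z\|_h^2.
\label{eq:moment}
\end{equation}
Since $\E_t\,z_{S_t}/\theta=z$, Jensen's inequality gives
$\|Az\|_{1/\sigma}\le\|z\|_h$. Hence $M(t)\ge0$.

\paragraph{One iteration.}
Drop the index $t$, and write $+$ for $t+1$. Let $e=\bar x-x$ in case (a), and
$e=0$ in case (b). In case (a) we have $\bar x^+-\bar x=((1+\theta)d-e)_S$. Thus,
in both cases,
\begin{equation}
w=x^++\xi,\qquad \xi=d_S/\theta+(e-e_S/\theta),\qquad \E_t\,\xi=d.
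\label{eq:xi}
\end{equation}
The objectives in \eqref{eq:primal} and \eqref{eq:dual} are $1$-strongly convex in
their respective norms. Comparing each minimum with the value at $0$ gives
\begin{align*}
\Phi(\hat x)
&\le\tfrac12\|x\|_h^2-\ip{y}{Ax}-\ip{y}{Ad}-\tfrac12\|d\|_h^2,\\[3pt]
g^*(y^+)+\tfrac12\|y^+\|_\sigma^2-\ip{y^+}{Ax^+}
&\le\tfrac12\|y\|_\sigma^2+\ip{y^+}{A\xi}-\tfrac12\|y^+-y\|_\sigma^2\\
&\le\tfrac12\|y\|_\sigma^2+\ip{y}{A\xi}+\tfrac12\|A\xi\|_{1/\sigma}^2,
\end{align*}
where the last step is Young's inequality. Because $\Phi$ is separable,
$\Phi(\hat x)=\frac1\theta\E_t\Phi(x^+)-(\frac1\theta-1)\Phi(x)$. Substitute this,
add the two bounds and apply $\E_t$. The terms $\ip{y}{Ad}$ and $\ip{y}{A\xi}$
cancel by~\eqref{eq:xi}, leaving
\begin{equation}
\E_t\big[f(x^+)+g^*(y^+)+M(t+1)\big]
\le M(t)+\tfrac12\big(\E_t\|A\xi\|_{1/\sigma}^2-\|d\|_h^2\big).
\label{eq:step}
\end{equation}

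\paragraph{Summation.}
For a random sequence $z$, define the norm
$\tn{z}_h=(\sum_{t=0}^{T-1}\E\|z^t\|_h^2)^{1/2}$, and define
$\tn{\cdot}_{1/\sigma}$ likewise. Sum~\eqref{eq:step} over $t<T$, and use
convexity and $M(T)\ge0$:
\[
T\,\E\,\G_T\le M(0)+\tfrac12\big(\tn{A\xi}_{1/\sigma}^2-\tn{d}_h^2\big).
\]
It remains to show that $\tn{A\xi}_{1/\sigma}\le\tn{d}_h$. The vector
$A(e_S/\theta-e)$ is $Ae_S/\theta$ minus its conditional mean, so its second
moment is no larger than that of $Ae_S/\theta$. Therefore \eqref{eq:xi}, the
triangle inequality and~\eqref{eq:moment} give
\[
\tn{A\xi}_{1/\sigma}\le\big(\tn{d}_h+\tn{e}_h\big)/c.
\]
This settles case (b). In case (a), $e_j^+$ equals $\theta d_j$ with probability
$\theta$ and equals $e_j$ otherwise, so
\[
\E_t\|e^+\|_h^2=(1-\theta)\|e\|_h^2+\theta^3\|d\|_h^2.
\]
Taking expectations and summing from $e^0=0$ gives
$\theta\tn{e}_h^2\le\theta^3\tn{d}_h^2$. Hence
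$\tn{d}_h+\tn{e}_h\le(1+\theta)\tn{d}_h=c\,\tn{d}_h$, as required. \qed

\begin{thebibliography}{99}

\bibitem{afc}
A.~Alacaoglu, O.~Fercoq, and V.~Cevher.
On the convergence of stochastic primal-dual hybrid gradient.
\emph{SIAM Journal on Optimization}, 32(2), 2022. arXiv:1911.00799.

\bibitem{cdest}
A.~Chambolle, C.~Delplancke, M.~J. Ehrhardt, C.-B. Sch\"onlieb, and J.~Tang.
Stochastic primal dual hybrid gradient algorithm with adaptive step-sizes.
arXiv:2301.02511, 2023.

\bibitem{cers}
A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb.
Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and
imaging applications.
\emph{SIAM Journal on Optimization}, 28(4), 2018. arXiv:1706.04957.

\bibitem{cp11}
A.~Chambolle and T.~Pock.
A first-order primal-dual algorithm for convex problems with applications to
imaging.
\emph{Journal of Mathematical Imaging and Vision}, 40(1):120--145, 2011.

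\bibitem{cp16}
A.~Chambolle and T.~Pock.
On the ergodic convergence rates of a first-order primal-dual algorithm.
\emph{Mathematical Programming}, 159:253--287, 2016.

\bibitem{dl}
C.~D. Dang and G.~Lan.
Randomized first-order methods for saddle point optimization.
arXiv:1409.8625, 2014.

\bibitem{saga}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien.
SAGA: A fast incremental gradient method with support for non-strongly convex
composite objectives.
In \emph{Advances in Neural Information Processing Systems}, pages 1646--1654,
2014.

\bibitem{gxz}
X.~Gao, Y.~Xu, and S.~Zhang.
Randomized primal-dual proximal block coordinate updates.
arXiv:1605.05969, 2016.

\bibitem{pc}
T.~Pock and A.~Chambolle.
Diagonal preconditioning for first order primal-dual algorithms in convex
optimization.
In \emph{IEEE International Conference on Computer Vision}, pages 1762--1769,
2011.

\bibitem{xl}
Y.~Xiao and H.~Liu.
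On the convergence of doubly stochastic primal-dual hybrid gradient method.
arXiv:2605.17883, 2026.

\bibitem{zx}
Y.~Zhang and L.~Xiao.
Stochastic primal-dual coordinate method for regularized empirical risk
minimization.
\emph{Journal of Machine Learning Research}, 18:1--42, 2017. arXiv:1409.3257.

\bibitem{zs}
Z.~Zhu and A.~J. Storkey.
Stochastic parallel block coordinate descent for large-scale saddle point
problems.
In \emph{AAAI Conference on Artificial Intelligence}, 2016. arXiv:1511.07294.
Our comments on the proof refer to the appendix of the arXiv version.

\end{thebibliography}

\end{document}
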